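# Deciding whether Lemke's algorithm has a good covering vector is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a positive covering vector *good* for a matrix $M$ if, with this one vector, Lemke's algorithm solves every feasible linear complementarity problem with matrix $M$. We prove that it is PSPACE-hard to decide whether a rational matrix has a good covering vector. This is so even under the promise that either no vector is good, or every vector whose entries differ by at most a prescribed factor $R$ is good. For covering vectors in that range, the hardness persists for nondegenerate matrices and under small perturbations of the matrix.

## 1. Introduction

For $M\in\mathcal R^{n\times n}$ and $q\in\mathcal R^n$, the linear complementarity problem $(q,M)$ asks for a vector $z$ with
$$z\ge0,\qquad q+Mz\ge0,\qquad z^T(q+Mz)=0.$$
The problem is *feasible* if the two inequalities can be satisfied, and $\mathrm{SOL}(q,M)$ is its solution set. Lemke's algorithm [14] attacks it with the help of a *covering vector* $d>0$ chosen by the user. The algorithm may fail on a feasible problem, and much of the theory of matrix classes was developed to say when it does not.

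Eaves [9] showed that every covering vector works for the matrices in his class L. Adler, Cottle and Verma placed the sufficient matrices [1], and then the row sufficient matrices [2], inside L. Aganagić and Cottle [5] treated $\mathrm P_0\cap\mathrm Q_0$. Garcia [11] enlarged L by letting the conditions depend on $d$, so that a matrix may be covered for some choices of $d$ only. See [7], [8] and [4] for further classes. Each of these results is a sufficient condition for the existence of a covering vector that works for all feasible $q$. Which matrices have such a vector?

We show that this question is PSPACE-hard. Unless the polynomial hierarchy equals PSPACE, it therefore has no answer consisting of a fixed number of quantifiers, over index sets or rational vectors of polynomial size, followed by a polynomial-time test.

The reduction leaves a wide gap. Given any bound $R$, it produces a matrix for which either every $d$ with $\max d_i\le R\min d_i$ works, or no positive $d$ works. A second version shows that degeneracy is not the source of the difficulty. It produces a whole neighborhood of matrices on which the vectors with $\max d_i\le R\min d_i$ either all work or all fail. The bound $R$ cannot be removed there: a nondegenerate matrix with all $q$ feasible is processed with *every* covering vector exactly when it belongs to L (Proposition 4.1).

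The closest earlier work is that of Goldberg, Papadimitriou and Savani [12], who proved that computing the equilibria found by the Lemke–Howson algorithm and several homotopy methods is PSPACE-complete. Related results for the simplex method are in [3] and [10]. In those reductions all the data of the problem are chosen by the reduction. Here it chooses only $M$. In one case the algorithm must then succeed for every $q$, and in the other it must fail for every $d$. Our matrices deal with this by testing their own right-hand side during the run and recording the result.

Several ingredients are borrowed. Simulating a computation along a path by piecewise linear circuits is the method of [12]. The reversible simulation is from [13], and undoing a computation by running it backward is from [6]. Writing circuit gates as complementarity conditions is standard; see, for example, [15].

## 2. Notation and terminology

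The vector of ones is $e$. We write $|x|=\sum_i|x_i|$, $\|x\|=\max_i|x_i|$ and $a^+=\max(a,0)$. Two arrays are *within* $\theta$ of each other if corresponding entries differ by at most $\theta$.

Lemke's algorithm (Scheme I in [7, §4.4]) follows a continuous path of edges in the solution set of
$$w=q+td+Mz,\qquad w,z\ge0,\quad t\ge0,\quad z^Tw=0. \tag{2.1}$$
If $q\not\ge0$, it starts on the ray $z=0$ and makes its first pivot in a row minimizing $q_i/d_i$. It *succeeds* if it reaches $t=0$. Otherwise it ends on a *secondary ray*, whose direction $(\tilde z,\tilde t)$ satisfies (2.1) with $q=0$ and has $\tilde z\ne0$.

We use the lexicographic rule, so no basis is repeated. This rule imitates the run on $q+(\zeta,\zeta^2,\dots,\zeta^n)$ for small $\zeta>0$. Hence success for all $q$ outside finitely many hyperplanes implies success for all $q$.

**Definition 2.1.** *A vector $d>0$ is* good *for $M$ if Lemke's algorithm with covering vector $d$ succeeds on every feasible problem $(q,M)$. We put*
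$$D_R=\{d>0\mid \max_i d_i\le R\min_i d_i\}.$$

**Definition 2.2.** *$M$ is* strictly semimonotone *if $\mathrm{SOL}(q,M)=\{0\}$ for all $q\ge0$. It is* nondegenerate *if all its principal minors are nonzero.*

**Definition 2.3.** *An* orbit instance *consists of Boolean circuits for a permutation $\pi$ of $\{0,1\}^k$ and for its inverse. It is* positive *if some $\pi^j(e)$ has first bit $0$, and* negative *otherwise.*

A *constant* is a positive rational number computable in polynomial time from the input of the reduction. It may be exponentially large or small. The letter $C$ and the notation $O(\cdot)$ refer to constants that do not depend on the small parameter being chosen.

The solution sets that we consider are finite unions of polyhedra. Their connected components are therefore path-connected, closed and relatively open.

## 3. Preliminary results

We begin with two facts of a standard kind. The proof of the first uses the Euler tour argument of [13].

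**Lemma 3.1.** *It is PSPACE-hard to distinguish positive from negative orbit instances.*

*Proof.* Take a deterministic polynomial-space machine and an input. Add a step counter, so that the machine halts from every configuration, and arrange that it does not halt within one step from the initial one. Joining configurations to their successors gives a forest with one halting configuration in each tree.

For an ordered pair $(a,b)$ of adjacent configurations let $\pi(a,b)=(b,a')$, where $a'$ follows $a$ in the cyclic lexicographic order of the neighbors of $b$. Both $\pi$ and $\pi^{-1}$ are computable in polynomial time, and each orbit consists of all the ordered adjacent pairs of one tree. Encode $(a,b)$ with first bit $0$ exactly when $b$ is accepting, and let $\pi$ fix all other strings. Finally, complement bit positions so that the first step of the computation is encoded by $e$. □

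**Lemma 3.2.** *For a strictly semimonotone integer matrix $A$ there is a constant $C$ such that $|y|\le Cr$ whenever $r\ge0$, $q\ge-re$ and $y\in\mathrm{SOL}(q,A)$.*

*Proof.* We may assume $r>0$. If $\alpha$ is the support of $y$, then $y_\alpha/r$ lies in $\{u\ge0\mid A_{\alpha\alpha}u\le e\}$. This polyhedron is bounded, since a nonzero recession direction would solve $(q',A)$ for some $q'\ge0$. Cramer's rule bounds its vertices. □

**Definition 3.1.** *A* network *consists of gates $i$ with values $x_i$ and inputs $g_i(s,x)$. The inputs are integer linear forms in $x$ and a parameter $s\ge0$. A* state *for the* bias *$\beta\ge0$ is a pair $(s,x)$ with*
$$x_i=(g_i(s,x)-\beta_i)^+\quad\text{for all }i.$$

Equivalently, $x_i\ge0$ is complementary to $\beta_i+x_i-g_i\ge0$. The bias will come from $q$, so we cannot choose it. We shall build a network that follows the orbit of $e$ when one bias dominates the others, and that can also detect this domination. Gates are named by their values.

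Fix an orbit instance. Put $H=4\cdot2^k$, $H'=2H+3$ and $P_j=\pi^j(e)$. Let $W:[0,H]\to[0,1]^{2k}$ be affine between consecutive integers, with
$$W(4j)=(P_j,P_j),\quad W(4j+1)=W(4j+2)=(P_j,P_{j+1}),\quad W(4j+3)=(P_{j+1},P_{j+1}).$$
Extend the circuits for $\pi^{\pm1}$ to $[0,1]^k$ by reading AND, OR and NOT as $\min$, $\max$ and $a\mapsto1-a$. For $r=(r',r'')\in[0,1]^{2k}$ set
$$F_0(r)=(r',r'),\quad F_1(r)=(r',\pi r'),\quad F_2(r)=(\pi^{-1}r'',r''),\quad F_3(r)=(r'',r''),$$
$$\chi_j(\tau)=\bigl(1-\operatorname{dist}(\tau,j+4\mathbb Z)\bigr)^+,\qquad \Phi(\tau,r)=\sum_{j=0}^3\min\bigl(\chi_j(\tau)e,\,F_j(r)\bigr).$$
Then
$$\Phi(\tau,r)=W(\tau)\quad\text{if } r_l=W_l(\tau)\text{ for all $l$ with }W_l(\tau)\in\{0,1\}. \tag{3.1}$$
Indeed, let $i\equiv j \pmod 4$ be an integer with $|i-\tau|<1$. The half of $W$ that $F_j$ reads is constant between $i$ and $\tau$, so $F_j(r)=W(i)$.

Now put $\tau=(H-|s-2-H|)^+$, so that $\tau$ goes from $0$ to $H$ and back as $s$ goes from $2$ to $2H+2$. Define
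$$u=(s-2H-2)^+,\qquad o_0=(s-2+2r_1+2u)^+,\qquad o_l=(1-\Phi_l(\tau,r)-u)^+\quad(1\le l\le2k).$$
These are the last steps of a straight-line program of polynomial size, each step of which takes the positive part of an integer affine form in $s$, $r$ and earlier results. To compute the distance from $a\in[0,2H]$ to $4\mathbb Z$, apply $a\mapsto|a-2^i|$ for $i=k+2,\dots,2$ and then take $2-|a-2|$.

The network has the following gates, in this order.

1. A *scale gate* $p$ with input $s$. We write $Y=s-p$.
2. A *probe* $T$ with input $s-2p$.
3. For $1\le l\le2k$, *readers* $a_l$ and $a_l'$ with inputs $3\xi_l-Y+3T$ and $3\xi_l-2Y+3T$. We write $r_l=a_l-a_l'$.
4. An *inner gate* $i$ for each step of the program. Its input is the affine form of that step, with the constant term multiplied by $Y$ and with $\kappa_iT$ added.
5. For $1\le l\le2k$, a *register* $\xi_l$ with input $Y-o_l+\kappa_lT$.

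Two more gates will be added shortly. Call the gates in groups 2–5 *tested*, number them $1,\dots,m$ in order, and define the linear forms $\Delta_i=g_i-x_i$. We have the identities
$$Y=s-p,\qquad T=s-2p-\Delta_T,\qquad r_l=Y-\Delta_{a_l}+\Delta_{a'_l}.$$
By induction, the input of each inner gate or register $i$ is a linear combination of $s$, $p$ and the $\Delta_j$ with $j<i$. Choose the nonnegative integers $\kappa$ successively so that the coefficient of $s$ is at least $1$. Their bit lengths are polynomial.

In a state, the input of a reader is at least $3T-2Y=s-4p-3\Delta_T$. Thus there is an integer constant $C_1$ such that every state satisfies
$$g_i\ge s-C_1\Bigl(p+\sum_{j<i}|\Delta_j|\Bigr)\qquad(1\le i\le m). \tag{3.2}$$
For fixed $s,Y,r$, the added terms $\kappa_iT$ change each $o_l$ by at most a constant times $T$. In making the choices above, we also take the multipliers of the registers to be at least this constant.

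Given $s$, $\beta$ and a trial vector $\xi\ge0$, evaluate groups 1–5 in order, using the trial vector in the inputs of the readers. Call the result $V_\beta(s,\xi)$. A state with register values $\xi$ agrees with $V_\beta(s,\xi)$. There is a constant $\Lambda\ge1$ with
$$\|V_\beta(s,\xi)-V_{\beta'}(s,\xi')\|\le\Lambda\bigl(\|\beta-\beta'\|+\|\xi-\xi'\|\bigr). \tag{3.3}$$
Set $\eta=1/(8\Lambda^2(1+H'))$ and choose an integer $D\ge\max(2C_1+2,\,16/\eta)$. Define
$$S_0=p,\qquad S_i=(2C_1+1)S_{i-1}+\Delta_i .$$
The last two gates are the *signals* $f_1$ and $f_2$, with inputs
$$6H'(s-DS_m)\qquad\text{and}\qquad 6H'(p-o_0).$$
The first reports that the bias is suitable. The second reports a string with first bit $0$.

**Lemma 3.3.** *Every state, for every bias $\beta\ge0$, satisfies $|x|\le Cs$. If $f_1>0$, then $s\le2\beta_p$ and $\beta_i\le\eta\beta_p/8$ for all tested gates $i$.*

*Proof.* If $s=0$, then $p=Y=T=0$. The registers then vanish, because their inputs are $-o_l\le0$, and all the other gates vanish in turn. So the matrix of the forms $x_i-g_i(0,x)$ is strictly semimonotone, and Lemma 3.2 gives the first assertion.

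In a state, $\Delta_i=\min(g_i,\beta_i)$. Put $E_i=p+\sum_{j\le i}|\Delta_j|$. By (3.2), $\Delta_i\ge-C_1E_{i-1}$, so $|\Delta_i|\le\Delta_i+2C_1E_{i-1}$. Induction gives $E_i\le S_i$.

If $f_1>0$, then $E_m<s/D$. By (3.2), $g_i\ge s/2>\Delta_i$, and therefore $\beta_i=\Delta_i<s/D$. Also $\beta_p\ge s-p\ge s/2$. □

Let $\beta^\circ$ be the bias that is $1$ at the scale gate and $0$ elsewhere.

**Definition 3.2.** *A* run of tolerance $\eta'$ *is a continuous path $(s,x)$ from the origin, each point of which is a state for some bias $\beta\ge0$. The bias may vary along the path. At points with $s>0$ it must satisfy $\beta_i^\circ\le\beta_i\le\beta^\circ_i+\eta'(1+s)$ for all gates other than the signals.*

**Lemma 3.4.** *(a) If the instance is negative, then $f_2=0$ along every run of tolerance $\eta$.*

*(b) There is a constant $\eta'\le\eta$ with the following property. If the instance is positive, there are numbers $1=s_1\le s_2\le H'$ such that, on every run of tolerance $\eta'$, the input of $f_i$ is at least $3H'$ whenever $s=s_i$.*

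*Proof.* We first describe the exact run, with bias $\beta^\circ$. Here $Y=\min(s,1)$, while $T=s$ for $s\le1$ and $T=(2-s)^+$ for $s\ge1$.

For $s\le2$, let $\xi^*(s)$ be the register vector obtained by evaluating groups 4 and 5 with $r=Ye$. For $s\ge2$, let $\xi^*(s)=W(\tau)$. Both definitions give $e$ at $s=2$, so $\xi^*$ is continuous. Also $\xi^*(0)=0$. The choice of the register multipliers gives $\xi^*(s)\ge e$ on $[1,2]$.

We claim that the register part of $V_{\beta^\circ}(s,\xi)$ equals $\xi^*(s)$ whenever
$$\|\xi-\xi^*(s)\|\le1/3\qquad\text{or}\qquad s\ge H'. \tag{3.4}$$
For $s\le2$, both inputs of each pair of readers are then nonnegative, so $r=Ye$. For $s\ge2$, $r_l$ is $3\xi_l-1$ truncated to $[0,1]$, and the new register values are $\min(1,\Phi_l+u)$. In the first case of (3.4) we apply (3.1), noting that $u>0$ implies $W(\tau)=e$. In the second case $u\ge1$. This proves the claim. Put $x^*(s)=V_{\beta^\circ}(s,\xi^*(s))$.

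Consider a run of tolerance $\eta'\le\eta$. At a point with $s\le H'$ that satisfies (3.4), inequality (3.3) gives
$$\|\xi-\xi^*(s)\|\le\Lambda\eta'(1+H')\le1/8 .$$
(If $s=0$, then $x=0$ and this is trivial.) Every maximal part of the run on which $s\le H'$ begins at the origin or at $s=H'$. By continuity, the estimate holds on all of that part. Using (3.3) again, we obtain
$$|x_i-x_i^*(s)|\le2\Lambda^2\eta'(1+H')\le1/4\qquad(s\le H') \tag{3.5}$$
for all gates other than the signals.

(a) For $s\le1$ we have $p=0$. For $1\le s\le H'$ the exact run has $r_1=1$, and so $p-o_0\le-1$. By (3.5), our run has $p-o_0<0$. For $s\ge H'$ put $u^*=s-2H-2\ge1$. For any $\xi$, evaluation with bias $\beta^\circ$ gives $p-o_0\le1-2u^*$. By (3.3), the actual value exceeds this by at most $2\Lambda\eta(1+s)\le u^*/4$. In all cases $f_2=0$.

(b) At $s=1$ the exact run has $p=0$, and (3.2) shows inductively that all $\Delta_i=0$. Hence $s-DS_m=1$ there. Next, choose $j<2^k$ such that $P_j$ has first bit $0$, and put $s_2=2+4j$. At $s_2$ the exact run has $p-o_0=1$. By (3.5), both quantities remain at least $1/2$ if $\eta'$ is a sufficiently small constant. □

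The two signals occur at different times. We now attach two *latches* that remember them. The resulting system has a parameter $\sigma$ and the form
$$w=v+\sigma c+Ay,\qquad \sigma\ge0,\quad w,y\ge0,\quad y^Tw=0. \tag{3.6}$$
For $v>0$, let $\Gamma(v)$ be the connected component of $(\sigma,y)=(0,0)$ in its solution set.

**Proposition 3.1.** *From an orbit instance one can compute in polynomial time a pair $(c^\circ,A^\circ)$, a distinguished coordinate $\gamma$ of $y$, and constants $\theta$ and $C_0$, such that the following hold for all $(c,A)$ within $\theta$ of $(c^\circ,A^\circ)$.*

*(a) If $v\ge0$, every solution of (3.6) has $|y|\le C_0\sigma$.*

*(b) If the instance is negative, then for all $v>0$ outside finitely many hyperplanes, the direction $(\tilde\sigma,\tilde y)$ of every half-line in $\Gamma(v)$ satisfies $\tilde\sigma\le C_0\tilde\gamma$.*

*(c) If the instance is positive, there is $v>0$ such that $w_\gamma>0$ throughout $\Gamma(v)$.*

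*Proof.* Let $y=(s,\ell_1,m_1,\ell_2,m_2,x,\gamma)$. The pair $(\ell_i,m_i)$ is the $i$th latch. By Lemma 3.3 we can choose an integer $G\ge40$ with $f_i\le Gs/20$ in all states. With
$$h=s+4(\ell_1+m_1+\ell_2+m_2)-\sigma,$$
define an integer pair $(\bar c,\bar A)$ by
$$\begin{aligned}
w_s&=v_s+h,\\
w_{\ell_i}&=v_{\ell_i}+h-2\ell_i+Gm_i-f_i &&(i=1,2),\\
w_{m_i}&=v_{m_i}+h+s-\ell_i-m_i &&(i=1,2),\\
w_j&=v_j+x_j-g_j(s,x) &&(j\text{ a gate}),\\
w_\gamma&=v_\gamma+\gamma-3s-4h+2\ell_1+2\ell_2 .
\end{aligned}$$
Let $\mu$ be a sufficiently small constant. Obtain $(c^\circ,A^\circ)$ by adding $\mu$ to all entries of $\bar A$ outside row $s$, and to the entries of $\bar c$ in the gate rows. Put $\theta=\mu^2$, and let $(c,A)$ be within $\theta$ of $(c^\circ,A^\circ)$.

*Proof of (a).* The matrix $\bar A$ is strictly semimonotone. Indeed, for $\sigma=0$ and $v\ge0$, complementarity forces in turn $s=0$, $x=0$, $\ell_i=m_i=0$ and $\gamma=0$. A solution of (3.6) solves $(v+\sigma c+(A-\bar A)y,\bar A)$. Lemma 3.2 gives $|y|\le C(\sigma+\mu|y|)$, and (a) follows.

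*Reduced equations.* Put $\nu=s+\ell_1+m_1+\ell_2+m_2$. The changes made in the gate rows are positive. So if $v\ge0$, then $(s,x)$ is a state for a nonnegative bias, and $|x|\le Cs$. Complementarity in the last row gives $\gamma\le C\nu$. Thus $|y|\le C\nu$.

Now let $v>0$ and $J=\{s,\ell_1,m_1,\ell_2,m_2\}$. The entries of $c$ are close to $-1$ on $J$ and positive elsewhere. Put
$$\sigma_0=\min_{j\in J}v_j/|c_j|,\qquad b=v+\sigma_0c .$$
For $v$ outside finitely many hyperplanes, $b$ has exactly one zero entry $b_{j^*}$, and its other entries are positive.

Suppose that $j^*=s$. Eliminating $\sigma$ by means of row $s$, we get, for either latch,
$$\begin{aligned}
w_\ell&=\lambda_\ell w_s+b_\ell-2\ell+Gm-f+\rho_\ell,\\
w_m&=\lambda_mw_s+b_m+s-\ell-m+\rho_m,
\end{aligned} \tag{3.7}$$
where $\lambda_\ell,\lambda_m=1+O(\mu^2)$. The linear forms $\rho_\ell,\rho_m$ in $y$ have coefficients $\mu+O(\mu^2)$, so their values lie in $[0,C\mu\nu]$.

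Where $w_s=0$, we have $0\le\sigma-\sigma_0\le C\nu$. The bias of gate $j$ is then $b_j+\rho_j$, with $\rho_j$ between $\mu/2$ and $2\mu$ times $\sigma-\sigma_0+|y|$. Hence, for any two gates,
$$0\le\rho_j\le C\mu\nu,\qquad \rho_j\le4\rho_{j'}\qquad\text{if }w_s=0. \tag{3.8}$$

*Proof of (b).* We first show that one of $\ell_1,\ell_2$ vanishes identically on $\Gamma(v)$.

Suppose that $j^*\ne s$. Consider the closed set of solutions in which only $y_{j^*}$ and $\gamma$ can be positive. On this set the gate rows have $w_j>0$. For $i\in J\setminus\{j^*\}$ we have $\bar A_{ij^*}\ge\bar A_{j^*j^*}+1$. Eliminating $\sigma$ by row $j^*$, and using $\gamma\le Cy_{j^*}$, gives $w_i\ge b_i+(1-O(\mu))y_{j^*}>0$. The set is therefore relatively open, and it contains $\Gamma(v)$.

Suppose that $j^*=s$, and that each of $\ell_1,\ell_2$ is positive somewhere on $\Gamma(v)$. Along a path from the origin, a latch remains zero up to and including the first point at which its $w_\ell$ or $w_m$ vanishes. At that point (3.7) gives $w_m>0$, and hence $f\ge b_\ell>0$.

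Apply this to the first latch. At the point obtained, $s>0$, and Lemma 3.3 gives
$$s\le2(b_p+\rho_p),\qquad b_j+\rho_j\le\eta(b_p+\rho_p)/8\quad(j\text{ tested}).$$
By (3.8), $\rho_p\le b_p$. Scale $v$ so that $b_p=1$. Then
$$b_j\le\eta/4\quad(j\text{ tested}),\qquad b_{\ell_1}\le f_1\le C. \tag{3.9}$$

The same observation for the second latch gives a path from the origin on which $\ell_2=m_2=0$, and at whose end $f_2>0$. We claim that $\nu\le C(1+s)$ at those points of this path where $s>0$.

If $m_1=0$, then either $\ell_1=0$ or $w_{\ell_1}=0$, and the claim follows from (3.7) and (3.9). If $m_1>0$, consider the first point of the path with $w_{m_1}=0$. There $m_1=0$ and
$$\ell_1\ge\lambda_{m_1}w_s+b_{m_1}+s>0.$$
So $w_{\ell_1}=0$ at that point, and
$$2\ell_1\le\lambda_{\ell_1}w_s+b_{\ell_1}+C\mu(s+\ell_1)\le b_{\ell_1}+\tfrac32\ell_1 .$$
Thus $b_{m_1}\le2b_{\ell_1}\le C$. The claim now follows from $w_{m_1}\ge0$.

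By (3.8), (3.9) and the claim, the path is a run of tolerance $\eta$ when $\mu$ is small. This contradicts Lemma 3.4(a).

Finally, the direction of a half-line in $\Gamma(v)$ solves (3.6) with $v=0$ and has $\tilde\ell_1\tilde\ell_2=0$. Drop the tildes and put $N=\sigma+|y|$. Up to errors $O(\mu N)$, the rows $s$, $m_i$ and $\gamma$ give
$$h\ge0,\qquad \ell_i+m_i\le s+h,\qquad \gamma\ge3s+4h-2(s+h)\ge s+h .$$
Up to such errors, $\nu\le3\gamma$ and $\sigma\le4\nu$. Since $|y|\le C\nu$, we get $N\le C\gamma+O(\mu N)$, which proves (b).

*Proof of (c).* Take
$$b_s=0,\qquad b_{\ell_i}=s_i,\qquad b_{m_i}=1/10,\qquad b_j=\beta_j^\circ+\eta'/2\quad(j\text{ a gate}),$$
with $b_\gamma$ large and to be fixed below. Choose $\sigma_0>0$ so small that $v=b-\sigma_0c>0$. For the moment, set $\gamma=0$, ignore its row, and let $\Gamma'$ be the component of the origin for the remaining system.

Wherever $w_s=0$, the inequalities $w_{m_i}\ge0$ give
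$$\nu\le4s+1/4. \tag{3.10}$$
If in addition $w_\ell=w_m=0$ for a latch, solving (3.7) gives
$$(G+2)\ell\ge b_\ell+\tfrac{19}{20}Gs,\qquad (G+2)m\ge2s-b_\ell-\rho_\ell. \tag{3.11}$$

Let $U$ consist of the segment $\{y=0,\ 0\le\sigma\le\sigma_0\}$ together with all solutions satisfying $w_s=0$ and $m_iw_{\ell_i}=0$ for $i=1,2$. This set is closed. We check that it is relatively open.

- At a point of $U$ with $s=w_s=0$, (3.7) and (3.10) give $w_{\ell_i}>0$, so $y=0$. Thus the points of $U$ with $s=0$ lie on the segment. There all rows other than $s$ have $w>0$, so nearby solutions belong to $U$.
- At a point of $U$ with $s>0$, each latch has $\ell>0$ or $w_m>0$. Otherwise $m>0$ by (3.7), so $w_\ell=0$, contrary to (3.11). The conditions defining $U$ therefore persist nearby.

Hence $\Gamma'\subseteq U$. By (3.8) and (3.10), every path in $\Gamma'$ from the origin is a run of tolerance $\eta'$, and the biases of the signals are at most $1$ for $s\le H'$.

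At $s=s_i$, Lemma 3.4(b) gives $f_i\ge2s_i>b_{\ell_i}+\rho_{\ell_i}$, which forces $m_i>0$. If $s\ge s_i$ and $m_i>0$, then (3.11) applies and gives $(G+2)m_i\ge1/2$. Following a path from its last point with $s=s_i$, we conclude that $m_i>0$ at all points of $\Gamma'$ with $s\ge s_i$.

For $s\ge s_2$, (3.11) now gives $\ell_1,\ell_2\ge0.9s$. The ignored row then has the value
$$w_\gamma=b_\gamma-3s+2\ell_1+2\ell_2+O(\mu\nu)\ge b_\gamma .$$
The part of $\Gamma'$ with $s\le s_2$ is bounded. So for large $b_\gamma$ we have $w_\gamma>0$ on all of $\Gamma'$. Then $\Gamma'$ is closed and relatively open in the solution set of the full system, and $\Gamma'=\Gamma(v)$. □

## 4. The main results

It remains to make Lemke's algorithm follow $\Gamma(v)$, with $v>0$, in a way that hardly depends on the covering vector. Three more rows accomplish this by holding $t$ almost constant.

**Theorem 4.1.** *From an orbit instance and an integer $R\ge2$ written in binary, one can compute in polynomial time a rational $\varepsilon>0$ and rational matrices $M_0$ and $M_\varepsilon$, whose order does not depend on $R$, with the following properties. Let $\mathcal N$ be the set of real matrices within $\varepsilon^3$ of $M_\varepsilon$. Then $M_0$ and all members of $\mathcal N$ have a positive column, so that every $q$ is feasible. Moreover:*

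*(a) If the instance is negative, every $d\in D_R$ is good for $M_0$ and for every $M\in\mathcal N$.*

*(b) If the instance is positive, no $d>0$ is good for $M_0$, and no $d\in D_R$ is good for any $M\in\mathcal N$.*

*Proof.* Let $z=(z_0,z_1,\sigma,y)$, with indices $0,1,2$ and $I$, where $I$ indexes the vector $y$ of Proposition 3.1. Put
$$N=\sigma+e^Ty,\qquad X=KN-z_0,\qquad Z=z_1-\varepsilon N,$$
and define $M_\varepsilon$ by
$$\begin{aligned}
(M_\varepsilon z)_0&=X+8R^2Z,\\
(M_\varepsilon z)_1&=2RX+Z,\\
(M_\varepsilon z)_2&=\tfrac1{2R}X+2RZ+\delta\gamma-\varepsilon^2\sigma,\\
(M_\varepsilon z)_I&=16R^3Ze+\sigma c^\circ+A^\circ y .
\end{aligned}$$
We choose a large constant $K$, then a small constant $\delta$, and then a small constant $\varepsilon$. The matrix $M_0$ is given by the same formulas with $\varepsilon=0$. Below, $M$ is any matrix within $\varepsilon^3$ of $M_\varepsilon$, and we allow $\varepsilon=0$ so as to include $M_0$. Column $1$ of $M$ is positive. We normalize $d_0=1$.

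Two computations will be used in both parts. First, put $\hat q_i=q_i-d_iq_0$. When $w_0=\sigma=0$ and $y=0$, the equations for $M_\varepsilon$ read
$$\begin{aligned}
t&=-q_0+z_0-8R^2z_1,\\
w_1&=\hat q_1-(2R-d_1)z_0-(8R^2d_1-1)z_1,\\
w_2&=\hat q_2+(d_2-\tfrac1{2R})z_0-(8R^2d_2-2R)z_1,\\
w_i&=\hat q_i+d_iz_0+(16R^3-8R^2d_i)z_1\qquad(i\in I).
\end{aligned} \tag{4.1}$$
For $d\in D_R$, the $d_i$ and all quantities in parentheses are at least $1/(2R)$. Passing to $M$ therefore preserves the signs of the coefficients.

Second, suppose that $w_0=w_1=w_2=0$. For $M_\varepsilon$, these are three equations in $(t,X,Z)$ with matrix
$$B=\begin{bmatrix}1&1&8R^2\\ d_1&2R&1\\ d_2&\frac1{2R}&2R\end{bmatrix},$$
and
$$\det B=-(2R-d_1)(8R^2d_2-2R)-(8R^2d_1-1)\bigl(d_2-\tfrac1{2R}\bigr).$$
For $d\in D_R$ we have $\det B\le-6R^2$. Solving the corresponding equations for $M$ gives
$$\begin{aligned}
t&=\bar t-\frac{16R^3-1}{|\det B|}(\delta\gamma-\varepsilon^2\sigma)+O(\varepsilon^3)N,\\
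Z&=\bar Z+\frac{2R-d_1}{|\det B|}(\delta\gamma-\varepsilon^2\sigma)+O(\varepsilon^3)N,\\
X&=\bar X+O(\delta)N .
\end{aligned} \tag{4.2}$$
Bars denote values at $(\sigma,y)=0$. The error terms are linear forms in $(\sigma,y)$, independent of $q$, whose coefficients are bounded as indicated uniformly on $D_R$.

It follows that $z_0=KN-X\ge\bar z_0$ and $z_1=Z+\varepsilon N\ge\bar z_1$. Substituting (4.2) in the rows $I$ gives a system (3.6). Its pair $(c,A)$ is independent of $q$ and within $\theta$ of $(c^\circ,A^\circ)$. Its vector $v$ is $q_I$ plus a linear function of $(q_0,q_1,q_2)$.

*Proof of (a).* Let $d\in D_R$. After excluding finitely many hyperplanes of vectors $q$, we may assume that all pivots are nondegenerate and that $v$ avoids the hyperplanes of Proposition 3.1(b). Let $j$ be the row of the first pivot.

*Case $j=1$.* We have $M_{i1}/d_i>M_{11}/d_1>0$ for all $i\ne1$. As $z_1$ increases with $w_1=0$, every other $w_i$ increases and $t$ decreases. The algorithm succeeds at the next pivot.

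*Case $j\in\{2\}\cup I$.* For large $K$, we have $M_{il}/d_i>M_{jl}/d_j$ whenever $i\in\{0,1\}$ and $l\in\{2\}\cup I$. As long as $z_0=z_1=0$, it follows that
$$w_i/d_i-w_j/d_j\ge q_i/d_i-q_j/d_j>0\qquad(i=0,1).$$
So $w_0$ and $w_1$ never leave the basis, and a secondary ray would have $\tilde z_0=\tilde z_1=0$. Row $2$ is positive on the remaining columns, which forces $\tilde\sigma=0$. Since $M_{II}$ is within $\theta$ of $A^\circ$, Proposition 3.1(a) gives $\tilde y=0$. This contradicts $\tilde z\ne0$.

*Case $j=0$.* Now $\hat q_i>0$ for all $i\ne0$. By (4.1), $z_0$ enters and $w_1$ leaves. Then $z_1$ enters, the $w_i$ with $i\in I$ stay positive, and one of $t$, $z_0$, $w_2$ leaves. If $t$ leaves, we are done. If $z_0$ leaves, then $w_0$ enters, and the algorithm succeeds along an edge of the kind described in the first case.

Suppose that $w_2$ leaves. At this vertex $\bar z_0,\bar z_1>0$ and $v>0$, and $\sigma$ enters. While $w_0=w_1=w_2=0$, neither $z_0$ nor $z_1$ can leave. Nor can $\sigma$ leave, because $\sigma=0$ implies $y=0$, and the vertex would be repeated. The rest of the path therefore satisfies (4.2) and projects into $\Gamma(v)$.

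A secondary ray would project to a half-line with $\tilde\sigma>0$, $|\tilde y|\le C_0\tilde\sigma$ and $\tilde\gamma\ge\tilde\sigma/C_0$. For small $\varepsilon$, (4.2) would give $\tilde t<0$, which is impossible. The algorithm succeeds.

*Proof of (b).* Given $d$, we construct a vector $q$ on which the algorithm fails. We take $q_0<0$ and $\hat q_i>0$ for $i\neq0$, so that $z_0$ enters first. We begin with $M=M_0$ and an arbitrary $d>0$.

1. If $d_2\ge1/(2R)$ and $d_1\ge2R$, then nothing in (4.1) blocks $z_0$. The algorithm fails at once.

2. If $d_2<1/(2R)$, take $\hat q_2$ small relative to $\hat q_1$. Then $w_2$ blocks $z_0$ while $w_1$ is still positive.

3. If $d_2\ge1/(2R)$ and $d_1<2R$, then $w_1$ blocks $z_0$, and $z_1$ enters. Along this edge $w_2$ has slope $\det B/(2R-d_1)$ with respect to $z_1$. The slope is at most $d_2-4R^2d_2<0$. If $z_0$ decreases, take $\hat q_2$ so small that the expression for $w_2$ is negative at the point of the edge where $z_0$ would vanish. In either event, $w_2$ leaves while $z_0,z_1>0$.

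In cases 2 and 3, take $-q_0$ large enough to keep $t$ positive on these edges. Let $v>0$ be given by Proposition 3.1(c) for $(c^\circ,A^\circ)$. Multiply $(q_0,q_1,q_2)$ by a positive factor so small that each $w_i$ with $i\in I$ varies by less than $v_i$ along the edges. Then choose $q_I$ so that $w_I=v$ at the last vertex. These $w_i$ stay positive, so the algorithm makes the stated pivots without degeneracy, and $\sigma$ enters.

As long as $\gamma=0$, the tight rows now keep $t$, $X$ and $Z$ constant. In case 3 this holds because $\det B\ne0$. In case 2 it holds because $Z=0$ and $d_2\ne1/(2R)$, and there $w_1$ is constant as well. In both cases $z_0$ stays positive, $z_1$ is constant, and the rows $I$ form the system (3.6).

The path thus projects into $\Gamma(v)$, on which $w_\gamma>0$. So $\gamma$ never enters. As before, $\sigma$ cannot return to zero. Hence $t$ remains positive, and the algorithm ends on a secondary ray.

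Finally, let $\varepsilon>0$, $M\in\mathcal N$ and $d\in D_R$. The signs in (4.1) are those of case 3, with $z_0$ and $w_2$ both decreasing as $z_1$ enters. Construct $q$ in the same way, but take $v$ from Proposition 3.1(c) for the pair $(c,A)$ obtained from (4.2). The path again projects into $\Gamma(v)$, where $\gamma=0$ and $N\le(1+C_0)\sigma$. For small $\varepsilon$, (4.2) gives $t\ge\bar t>0$. The algorithm fails. □

Since PSPACE is closed under complementation, Lemma 3.1 and the matrix $M_0$ give the result stated in the title.

**Corollary 4.1.** *It is PSPACE-hard to decide whether a rational matrix has a good covering vector. More generally, fix $R\ge2$, and let* Y *be a matrix class such that*

*(i) every matrix for which all $d\in D_R$ are good belongs to* Y*, and*

*(ii) every matrix in* Y *has a good covering vector.*

*Then membership in* Y *is PSPACE-hard.* □

The second matrix removes degeneracy.

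**Corollary 4.2.** *Given $R\ge2$ and a nondegenerate rational matrix $M$ with a positive column, it is PSPACE-hard to distinguish the case in which every $d\in D_R$ is good from the case in which none is. This remains true under the promise that the same alternative holds on a specified neighborhood of $M$.*

*Proof.* By Cauchy's bound on the roots of a polynomial, we can compute a constant $\zeta\le\varepsilon^3/2$ smaller than the modulus of every nonzero eigenvalue of every principal submatrix of $M_\varepsilon$. Adding $\zeta$ to the diagonal of $M_\varepsilon$ gives a nondegenerate matrix, and all matrices within $\varepsilon^3/2$ of it lie in $\mathcal N$. □

*Remark.* A vector drawn uniformly from $(0,1)^n$ lies in $D_R$ with probability at least $1-n/R$. As $n$ does not depend on $R$, we may take $R=n2^n$. So even for nondegenerate matrices it is PSPACE-hard to tell whether a random covering vector is good with probability at least $1-2^{-n}$ or at most $2^{-n}$.

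The following simple consequence of classical results shows why $D_R$ cannot be replaced by the whole positive orthant in Corollary 4.2.

**Proposition 4.1.** *Let $M$ be nondegenerate, and let every $(q,M)$ be feasible. The following are equivalent: (i) every $d>0$ is good for $M$; (ii) $M$ is strictly semimonotone; (iii) $M\in\mathrm L$.*

*Proof.* The implications (ii) ⇒ (iii) ⇒ (i) are due to Eaves [9].

A matrix is strictly semimonotone exactly when all problems with each of its principal submatrices are feasible [7, §3.9]. So if (ii) fails, some $(q_\alpha,M_{\alpha\alpha})$ is infeasible. After a small change in $q_\alpha$, Lemke's algorithm with $d_\alpha=e$ runs on this problem without degeneracy and ends on a secondary ray. This ray has $\tilde t>0$, since otherwise $M$ would have a singular principal submatrix.

For $i\notin\alpha$, choose $d_i$ so large that $w_i$ increases along the ray. Then choose $q_i$ so large that $w_i$ is positive along the entire path. The algorithm makes the same pivots on $(q,M)$, and (i) fails. □

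Condition (ii) is in co-NP [16]. For these matrices, then, asking that every covering vector be good leads back to L, whereas asking this of all but an exponentially small fraction of them leads to a PSPACE-hard class.

*Remark.* Two related questions are not settled here. We require one covering vector to serve for all $q$, and our proof does not cover a choice of $d$ that depends on $q$. Also, our matrices have a negative diagonal entry and so are not semimonotone. We have no characterization of the degenerate matrices, even the copositive ones, for which every positive covering vector is good.

## References

1. Adler, I., Cottle, R.W., Verma, S.: Sufficient matrices belong to L. Math. Program. **106**, 391–401 (2006)
2. Adler, I., Cottle, R.W., Verma, S.: New characterizations of row sufficient matrices. Linear Algebra Appl. **430**, 2950–2960 (2009)
3. Adler, I., Papadimitriou, C.H., Rubinstein, A.: On simplex pivoting rules and complexity theory. In: Proc. IPCO 2014
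4. Adler, I., Verma, S.: A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games. arXiv:1302.0067 (2013)
5. Aganagić, M., Cottle, R.W.: A constructive characterization of $Q_0$-matrices with nonnegative principal minors. Math. Program. **37**, 223–231 (1987)
6. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. **17**, 525–532 (1973)
7. Cottle, R.W., Pang, J.-S., Stone, R.E.: The linear complementarity problem. Academic Press, Boston, 1992
8. Doverspike, R.D.: Some perturbation results for the linear complementarity problem. Math. Program. **23**, 181–192 (1982)
9. Eaves, B.C.: The linear complementarity problem. Manage. Sci. **17**, 612–634 (1971)
10. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proc. STOC 2015
11. Garcia, C.B.: Some classes of matrices in linear complementarity theory. Math. Program. **5**, 299–310 (1973)
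12. Goldberg, P.W., Papadimitriou, C.H., Savani, R.: The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. **1**(2) (2013); arXiv:1006.5352
13. Lange, K.-J., McKenzie, P., Tapp, A.: Reversible space equals deterministic space. J. Comput. Syst. Sci. **60**, 354–367 (2000)
14. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manage. Sci. **11**, 681–689 (1965)
15. Mehta, R.: Constant rank two-player games are PPAD-hard. SIAM J. Comput. **47**, 1858–1887 (2018)
16. Tseng, P.: Co-NP-completeness of some matrix classification problems. Math. Program. **88**, 183–192 (2000)
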